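# Tight Sample Exponents for the F-Measure on Separable, Imbalanced Data Streams With Randomly Missing Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learners for incomplete and imbalanced data streams are commonly judged by their F-measure. This paper determines, up to constant factors in the exponent, how many instances a high F-measure requires. We consider i.i.d. streams in the unit ball that are linearly separable with margin $\gamma\le1/2$ and whose minority class has probability $p\le 1/2$. Each feature of a minority or majority instance is deleted independently with a known probability $\varphi_+$ or $\varphi_-$, both bounded away from 1. The learned classifier is scored on complete instances. For $\delta\le0.1$, the worst-case number $T^*$ of instances needed for expected F-measure $1-\delta$ satisfies**

$$\ln T^*=\Theta\Big(\kappa_+\ln\frac1\delta+\kappa_-\ln\frac1{\delta p}+\ln\frac1\gamma\Big),\qquad \kappa_\pm=\max\{1,\sqrt{\varphi_\pm/\gamma}\}.$$

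**Thus the imbalance is raised to a power that is set by the missing ratio of the majority class. The lower bound for each class is unconditional and holds even when the other class is observed completely. The upper bound is attained by a one-pass algorithm with signed misclassification costs, which also has a mistake bound under drift of the separator. Finally, when $\varphi_-/\gamma$ exceeds an absolute constant and $p\le 1/3$, a drift can lower the F-measure from 1 to $3\sqrt p$ and stay undetectable for $p^{-\Omega(\kappa_-)}$ rounds.**

***Index Terms*—Data streams, F-measure, imbalanced data, missing features, sample complexity.**

## I. Introduction

Streams from sensors, clinics and networks often arrive with some features lost, and the class of interest is often rare. A learner for such a stream keeps one weight for each feature it has met, although it may never see all features together. It is natural to ask whether these weights can converge to a good classifier on the whole feature space, and how long this must take.

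Two characteristics of the stream bear on the answer. The first is incompleteness: a learner that sees part of an instance cannot tell whether its classifier is right on the whole instance. The second is imbalance: when the minority class has probability $p$, a high F-measure requires a false positive rate of order $p$. Together they force the learner to control rare errors that it cannot observe.

Earlier work addresses parts of this problem. 1) You et al. [1] posed the joint problem and proposed OLI²DS, which combines feature space confidences with a dynamic class cost. Their bounds concern hinge loss and error counts on the observed features, rather than the F-measure. 2) Online methods with F-measure guarantees [11], [12], [13] assume complete instances. 3) Kou and Wang [6] determined the sample complexity of learning margin-$\gamma$ halfspaces from randomly erased features, for a fixed erasure rate and constant accuracy. These results do not say how the missing ratio and the imbalance interact, or whose missing features matter.

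This paper settles both questions in the following model. The stream is separable with margin $\gamma$. Features are deleted independently, at known class-dependent rates $\varphi_\pm$ bounded away from 1. The classifier is scored on complete instances, as in [6], [7]. For a target F-measure of $0.9$, our result reads

$$T^*=\gamma^{-\Theta(1)}\cdot e^{\Theta(\kappa_+)}\cdot p^{-\Theta(\kappa_-)},\qquad\kappa_\pm=\max\{1,\sqrt{\varphi_\pm/\gamma}\}.\tag{1}$$

The main contributions are as follows.

1) We give matching bounds on $\ln T^*$ in the margin, the imbalance, the target F-measure and the two missing ratios (Theorem 4). Missing minority features cost a factor independent of $p$. Missing majority features change the exponent of $1/p$, which stays bounded exactly when $\varphi_-=O(\gamma)$.
2) We prove that complete labeled instances of one class do not remove the cost of missing features in the other (Theorem 3). This contrasts with [6], where complete *unlabeled* instances from the whole distribution do remove it.
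3) We give a one-pass algorithm that attains the upper bound. Its mistake bound holds for every fixed sequence of instances with a drifting separator (Theorems 1 and 2).
4) We prove a limit on drift detection, a direction proposed in the conclusion of [1] (Theorem 5).

The study is theoretical. The constants are large, and we have not optimized them.

## II. Related Work

### A. Online Learning From Incomplete Feature Spaces

Algorithms exist for trapezoidal [2], feature evolvable [3], and arbitrarily varying [4], [5] feature spaces. OLI²DS [1] adds class imbalance and concept drift. We take from it the problem and the plan of a linear update with class-dependent costs.

A second line of work trains on corrupted instances and scores on clean ones. Cesa-Bianchi et al. [7] feed unbiased estimates of nonlinear gradients to online gradient descent, using several noisy copies of each instance. Bullins et al. [8] prove precision limits when few attributes are visible. Population recovery [9], [10] estimates probabilities of Boolean strings from erased samples. Our product estimator uses the same coordinatewise inversion of the erasure channel.

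The closest work is that of Kou and Wang [6]. For a fixed retention probability $q$ and constant accuracy and confidence, they obtain sample complexity $\exp(\Theta_q(\min\{d,1/\sqrt\gamma\}))$. Their algorithm uses a low-degree convex polynomial loss with unbiased gradients. They also show that $O_q(1/\gamma^2)$ erased labeled samples suffice when as many complete unlabeled samples are available.

The exponent $1/\sqrt\gamma$ and the use of unbiased gradients of a low-degree loss are therefore theirs. In comparison, we determine the joint dependence on the missing ratios, the accuracy and the imbalance, and our lower bound survives complete observation of either class.

### B. Imbalance Learning

Online optimization of the F-measure and related metrics on complete data is studied in [11], [12], [13]. Those methods tune a threshold or a class cost. In comparison, our costs depend on the observed feature values and may be negative, because they must also cancel the effect of deletion.

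### C. Lower Bounds by Moment Matching

Dagan and Feldman [14] use moment matching to prove exponential lower bounds for non-interactive learning of margin classifiers. Hiding a direction behind Gaussian moments follows Diakonikolas et al. [15]. The passage from equal moments to close Gaussian mixtures is standard [17]. Our encoding is a real-valued analogue of packed secret sharing [16]. The new ingredient is Lemma 3, which hides a heavy atom among exponentially many candidate locations while keeping exact separability.

## III. Problem Settings

### A. Definition Settings

All vector norms are Euclidean. The positive class is the minority.

**Definition 1 (Separable stream).** A distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$ is *$(\gamma,p)$-separable* if $\Pr(y=+1)=p$ and there is $u$ with $\|u\|\le1$ such that, almost surely, $\|x\|\le1$ and $y\langle u,x\rangle\ge\gamma$.

**Definition 2 (Incomplete observation).** Given $(x,y)$, each feature enters a set $S$ independently with probability $\rho_y=1-\varphi_y>0$. The learner receives $(y,S,x_S)$.

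A feature that does not exist for an instance is a zero coordinate of $x$. The complete instances may therefore have varying feature spaces of their own, and deletion acts on top of this variation.

For a classifier $h:\mathbb R^d\to\{\pm1\}$, let $TP$, $FP$ and $FN$ be the probabilities of the usual three events on a complete instance. Put $F(h)=2TP/(2TP+FP+FN)$ and $\mathrm{err}(h)=FP+FN$. Since $TP+FN=p$,

$$\frac{\mathrm{err}(h)}{2p+\mathrm{err}(h)}\le1-F(h)\le\frac{\mathrm{err}(h)}p.\tag{2}$$

**Definition 3 (Sample complexity).** $T^*$ is the least $T$ with the following property. In every dimension, some learner turns $T$ i.i.d. incomplete observations from any $(\gamma,p)$-separable distribution into a classifier $h$ with $\mathbb E F(h)\ge1-\delta$. The learner knows all parameters, may randomize, and may output any measurable classifier.

Throughout, $0<\gamma\le1/2$, $0<p\le1/2$ and $0<\delta\le1/10$. We write

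$$\varepsilon_+=\delta,\qquad\varepsilon_-=\delta p,\qquad\kappa_y=\max\{1,\sqrt{\varphi_y/\gamma}\}.$$

### B. Challenges

*Challenge I. The upper bound must improve as the missing ratio falls.* A Chebyshev polynomial of the score separates errors from safe instances at degree about $1/\sqrt\gamma$. However, it grows exponentially in that degree on the misclassified side, even when nothing is missing. We confine this growth to a window of width about $\varphi_y$.

*Challenge II. The lower bound cannot rely on a few ambiguous points.* The F-measure tolerates giving up a small part of the minority class, and a completely observed class reveals its own heavy points. We need exponentially many ambiguous locations, and the incomplete class must be able to hide substantial mass at any one of them.

## IV. Signed-Cost Algorithm

### A. A Cost Function for Each Class

Fix a missing ratio $\varphi$ and an integer $m\ge1$. Let $b=\max\{\varphi,\gamma\}$, $\kappa=\sqrt{b/\gamma}$, $N=\lceil1/b\rceil$ and $n=\lceil10\kappa\rceil$. Define

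$$K(s)=\cos s\,\Big(\frac{\sin Ns}{\sin s}\Big)^2,\qquad\sigma(z)=\frac{\int_0^zK}{\int_0^{\pi/2}K},\qquad q(s)=\frac{1-\mathsf T_n(1-2s)}{2n^2s},$$

where $\mathsf T_n$ is the Chebyshev polynomial. The function $\sigma$ is a sigmoid of width about $b$. The cost function is

$$\omega(z)=\big[(1-\sigma(z))\,q(\sigma(z))\big]^m.\tag{3}$$

It is a trigonometric polynomial, which we write as $\omega(z)=\sum_{|k|\le\Omega}\hat\omega_ke^{\mathrm ikz}$. Let $\omega_y$ denote this function for the parameters $(\varphi_y,m_y)$.

### B. Learning From Incomplete Instances

On a complete instance we would add $\omega_y(y\langle w,x\rangle)\,yx$ to the weights. To imitate this step, put $a_j=yw_jx_j$ for $j\in S$, and give each observed feature the real cost

$$c_j=\frac1{\rho}\sum_{|k|\le\Omega}\hat\omega_k\,e^{\mathrm ika_j}\prod_{l\in S\setminus\{j\}}\Big(1+\frac{e^{\mathrm ika_l}-1}{\rho}\Big),\tag{4}$$

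where $\rho=\rho_y$ and $\omega=\omega_y$. The update direction is $g_j=c_jyx_j$ for $j\in S$, and $g_j=0$ otherwise.

### C. Algorithm Design and Complexity Analysis

**Algorithm 1. Signed-Cost Perceptron**

*Input:* $\gamma$, $\varphi_\pm$, integers $m_\pm\ge1$, and a step size $\eta>0$. *Initialize:* $w_1=0$.

For $t=1,\dots,T$:

1. Use the classifier $\operatorname{sign}\langle w_t,\cdot\rangle$.
2. Receive the label $y_t$ and the observed features of $x_t$.
3. Compute $g_t$ from (4) with $w=w_t$.
4. Set $w_{t+1}=(w_t+\eta g_t)/\max\{1,\|w_t+\eta g_t\|\}$.

The algorithm stores one weight per feature seen. With prefix and suffix products in (4) and a lazily stored scale factor, a round takes $O((1+|S|)\,m_y/\gamma)$ arithmetic operations. A zero feature contributes the factor 1 to (4), so the algorithm need not distinguish absent features from deleted ones.

## V. Theoretical Analysis

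We first bound the mistakes and the F-measure of Algorithm 1. We then construct hard streams, combine the two bounds, and treat drift detection. All proofs are in the Appendix.

### A. Upper Bounds

**Lemma 1.** The function (3) has degree $\Omega\le4nm/b$, and $\sup_{\mathbb R}|\omega|\le6^{nm}$. For $z\in[-1,1]$ and $z^*\ge\gamma$,

$$\omega(z)(z^*-z)\ge\gamma\big(\mathbf 1[z\le0]-4^{-m}\big).$$

**Lemma 2.** Fix $(x,y)$ and $w$ with $\|x\|,\|w\|\le1$. Over the random deletion,

$$\mathbb E g=\omega_y(y\langle w,x\rangle)\,yx,\qquad\mathbb E\|g\|^2\le G_y^2:=\exp(150\,\kappa_ym_y/\rho_y).$$

The first theorem makes no stochastic assumption on the instances.

**Theorem 1.** Fix a sequence $(x_t,y_t)_{t\le T}$ with $\|x_t\|\le1$, and let $T_y$ be the number of its labels equal to $y$. Suppose $y_t\langle u_t,x_t\rangle\ge\gamma$ for vectors $\|u_t\|\le1$ with path length $V=\sum_{t<T}\|u_{t+1}-u_t\|$. Let $M$ count the rounds with $y_t\langle w_t,x_t\rangle\le0$, and let $G=\max\{G_+,G_-\}$. Then

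$$\mathbb EM\le4^{-m_+}T_++4^{-m_-}T_-+\frac1\gamma\Big(\frac{1+4V}{2\eta}+\frac{\eta TG^2}2\Big).$$

The first two terms show the asymmetry between the classes. An F-measure of $1-\delta$ permits about $\delta T_+$ mistakes. So $m_+$ need only be of order $\ln(1/\delta)$, whereas $m_-$ must be of order $\ln(1/(\delta p))$.

**Theorem 2.** Run Algorithm 1 on an i.i.d. $(\gamma,p)$-separable stream with $m_y=\lceil\log_4(4/\varepsilon_y)\rceil$ and $\eta=1/(G\sqrt T)$. Output the classifier of a uniformly random round. Its expected F-measure is at least $1-\delta$ whenever

$$T\ge\frac4{(\gamma\delta p)^2}\max_{y}\ \varepsilon_y^{-300\kappa_y/\rho_y}.$$

### B. Lower Bounds

The construction has two layers. The first is a family of latent distributions with equal moments. Each has an atom at its own location, and its remaining mass lies well inside a corresponding halfspace.

**Lemma 3.** Let $\lambda\ge1/2$, $Z\ge512$ and $D=\lfloor10^{-5}\lambda\sqrt Z\rfloor\ge2$. For a unit vector $\theta\in\mathbb R^{D-1}$, let

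$$C_\theta=\{(z,v)\in\mathbb R\times\mathbb R^{D-1}:\ 256\le z\le Z,\ |\langle\theta,v\rangle|\le z/2,\ \|v\|\le Z\}.$$

There are probability measures $\mu_\theta$ on $\mathbb R^D$ that all have the same moments of total degree at most $D$, such that $\mu_\theta$ has mass $e^{-\lambda}$ at $(0,\theta)$ and the rest of its mass in $C_\theta$.

The second layer encodes latent points as instances. It preserves linear functions, while deletion hides almost everything except low moments.

**Lemma 4.** Let $D\ge1$ and $0<\varphi<1$, and let $\mathcal B\subset\mathbb R^D$ be the ball of radius $\varphi/3000$ about the origin. There are $d=O(D/\varphi)$, a randomized map $\mathrm{Enc}:\mathcal B\to\mathbb R^d$, and a linear map $U:\mathbb R^D\to\mathbb R^d$ with these properties.

1. Always $\|\mathrm{Enc}(\xi)\|\le1$, $\|Ua\|\le\|a\|$ and $\langle Ua,\mathrm{Enc}(\xi)\rangle=\langle a,\xi\rangle/4$.
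2. If two distributions on $\mathcal B$ have the same moments up to degree $D$, then their encodings, observed with missing ratio $\varphi$, are within total variation distance $e^{-D}$.

Combining the layers gives the hard streams.

**Lemma 5.** There are absolute constants $K_0,c_0>0$ for which the following holds. Fix a class $y$ with $\varphi_y\ge K_0^2\gamma$, and let $\lambda\ge1/2$. There are a finite set $\Theta$ with $|\Theta|\ge2$, distributions $B_\theta$ on a common space $\mathbb R^d$, and $(\gamma,p)$-separable distributions $\mathcal D_\theta$, for $\theta\in\Theta$, such that:

1. Under $\mathcal D_\theta$, the law of class $y$ contains $B_\theta$ as a mixture component of weight $e^{-\lambda}$. The law of class $-y$ is the uniform mixture of the $B_{\theta'}$ with $\theta'\ne\theta$.
2. For every $\varphi_{-y}$, including 0, single incomplete observations from any two $\mathcal D_\theta$ are within total variation distance $\exp(-c_0\lambda\sqrt{\varphi_y/\gamma})$.

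**Theorem 3.** There are absolute constants $K_1,c>0$ such that:

(a) For all missing ratios, $T^*>1/(80\gamma^2\delta p)$.

(b) If $\varphi_y\ge K_1^2\gamma$, then $T^*\ge\varepsilon_y^{-c\kappa_y}$. This holds for every missing ratio of the other class, including $\varphi_{-y}=0$.

Part (a) is the classical argument of [19], adapted to the F-measure. Part (b) is the new bound.

### C. The Sample Complexity

**Theorem 4 (Main theorem).** Suppose $\varphi_+,\varphi_-\le\bar\varphi<1$, and let

$$\Lambda=\kappa_+\ln\frac1\delta+\kappa_-\ln\frac1{\delta p}+\ln\frac1\gamma.$$

There are absolute constants $c',C'>0$ with

$$c'\Lambda\le\ln T^*\le\frac{C'}{1-\bar\varphi}\,\Lambda.$$

Taking $\delta=0.1$ gives (1). Suppose that both classes start with the same missing ratio $\varphi$. Restoring every minority feature leaves the order of $\ln T^*$ unchanged. Restoring every majority feature lowers $T^*$ to $e^{O(\kappa_+)}\mathrm{poly}(1/(\gamma p))$.

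The theorem also applies to ordinary error. For $p=1/2$, (2) makes $1-F$ comparable to the error. So expected error $\varepsilon$, for small $\varepsilon$, requires $\gamma^{-\Theta(1)}\varepsilon^{-\Theta(1+\sqrt{\varphi/\gamma})}$ instances when the common missing ratio $\varphi$ is bounded away from 1.

### D. Concept Drift

**Theorem 5.** Let $p\le1/3$ and $\varphi_-\ge K_0^2\gamma$, and let $\varphi_+$ be arbitrary. There are $(\gamma,p)$-separable distributions $\mathcal D,\mathcal D'$ and a linear classifier whose F-measure is 1 under $\mathcal D$ and at most $3\sqrt p$ under $\mathcal D'$, with the following property. If the stream switches from $\mathcal D$ to $\mathcal D'$ at a fixed time, then for any detector using the labeled incomplete observations, the probability of an alarm in the next $T$ rounds exceeds the probability without the switch by at most $Tp^{c_0\sqrt{\varphi_-/\gamma}/2}$.

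## VI. Conclusion

For separable streams with independently missing features, we determined the logarithm of the sample complexity of a high F-measure up to constant factors, provided the missing ratios are bounded away from 1. The imbalance enters with an exponent of order $1+\sqrt{\varphi_-/\gamma}$, and complete data from one class cannot replace the missing features of the other.

Several cases remain open: missing ratios that tend to 1, streams that are not separable, and unknown or dependent deletion. Our results also do not describe the best F-measure on test instances that are themselves subject to deletion.

## Appendix: Derivations and Proofs

We use the standard bound $\Pr(\chi^2_k>t)\le2^{k/2}e^{-t/4}$ and two published facts.

- *Gaussian hypercontractivity* [20, Ch. 5]. A polynomial $P$ of degree at most $j$ in a standard Gaussian vector satisfies $\|P\|_4\le3^{j/2}\|P\|_2$. By Hölder's inequality, $\|P\|_2\le3^j\|P\|_1$.
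- *Singular values* [21, Thm. II.13]. Consider a $D\times\ell$ standard Gaussian matrix with $D\le\ell$. Each of the events $s_{\max}>\sqrt\ell+\sqrt D+t$ and $s_{\min}<\sqrt\ell-\sqrt D-t$ has probability at most $e^{-t^2/2}$.

### A. Proof of Lemma 1

The function $K$ is an even trigonometric polynomial of degree $2N-1$. It satisfies $K(\pi-s)=-K(s)$ and is nonnegative on $[0,\pi/2]$. Hence $\sigma$ is an odd trigonometric polynomial of the same degree, it increases on $[-\pi/2,\pi/2]$, and $|\sigma|\le1$ on $\mathbb R$.

Let $I=\int_0^{\pi/2}K$. Substituting $v=\sin s$ gives $I\le\int_0^1\min\{N^2,v^{-2}\}\,dv\le2N$. For $0\le s\le1/N$ we have $\sin Ns\ge5Ns/6$ and $\cos s\ge1/2$. So $K(s)\ge N^2/3$ there, and $I\ge N/3$. For $0<z\le1$ it follows that

$$\sigma(z)\ge\frac{\min\{Nz,1\}}6,\qquad1-\sigma(z)\le\min\Big\{1,\frac1{I\sin z}\Big\}\le\min\Big\{1,\frac4{Nz}\Big\}.\tag{5}$$

The polynomial $q$ has degree $n-1$ and satisfies

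$$q(\sin^2\alpha)=\Big(\frac{\sin n\alpha}{n\sin\alpha}\Big)^2,\qquad q(-\sinh^2\alpha)=\Big(\frac{\sinh n\alpha}{n\sinh\alpha}\Big)^2.$$

Thus $0\le q(s)\le\min\{1,1/(n^2s)\}$ on $[0,1]$. On $[-1,0]$ we have $1\le q\le(1+\sqrt2)^{2(n-1)}\le6^{n-1}$.

Put $\omega_0=(1-\sigma)q(\sigma)$. Then $0\le\omega_0\le6^n$ on $\mathbb R$, and $\omega_0\ge1$ on $[-1,0]$. Its degree is at most $2Nn\le4n/b$. By (5) and $n^2N\ge100/\gamma$,

$$\omega_0(z)\le\frac{24}{n^2Nz}\le\frac\gamma{4z}\qquad(0<z\le1).$$

The bounds on the degree and size of $\omega=\omega_0^m$ follow.

For the last claim there are three cases. If $z\le0$, then $\omega(z)(z^*-z)\ge\gamma$. If $0<z\le\gamma$, the product is nonnegative. If $z>\gamma$, it is at least $-z(\gamma/4z)^m\ge-\gamma4^{-m}$. ∎

### B. Proof of Lemma 2

Drop the subscript $y$. Define $a_l=yw_lx_l$ for all $l$, so that $\sum_l|a_l|\le1$. Let $M_l=\mathbf 1[l\in S]$. Let $E_l$ be the shift operator $f(z)\mapsto f(z+a_l)$, which multiplies $e^{\mathrm ikz}$ by $e^{\mathrm ika_l}$. Then $g_j=M_j\,yx_jR_j/\rho$, where

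$$R_j=\Big[E_j\prod_{l\ne j}\Big(E_l+\frac{M_l-\rho}\rho(E_l-\mathrm{Id})\Big)\omega\Big](0)$$

is independent of $M_j$. Expanding the product gives $R_j=\sum_{J\not\ni j}\chi_J\Delta_J$, with

$$\chi_J=\prod_{l\in J}\frac{M_l-\rho}\rho,\qquad\Delta_J=\Big[\prod_{l\in J}(E_l-\mathrm{Id})\prod_{l\notin J}E_l\ \omega\Big](0).$$

The variables $\chi_J$ are orthogonal, with $\mathbb E\chi_J^2=(\varphi/\rho)^{|J|}$. Hence $\mathbb ER_j=\Delta_\emptyset=\omega(y\langle w,x\rangle)$, which gives the mean of $g$.

We bound $\Delta_J$ in two ways. Directly, $|\Delta_J|\le2^{|J|}\|\omega\|_\infty$. By the mean value theorem and Bernstein's inequality $\|\omega^{(r)}\|_\infty\le\Omega^r\|\omega\|_\infty$, also $|\Delta_J|\le\|\omega\|_\infty\prod_{l\in J}\Omega|a_l|$. Multiplying the two bounds,

$$\mathbb ER_j^2\le\|\omega\|_\infty^2\prod_l\Big(1+\frac{2\varphi\Omega|a_l|}\rho\Big)\le\|\omega\|_\infty^2\,e^{2\varphi\Omega/\rho}.$$

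Lemma 1 and $\varphi\le b$ now give

$$\mathbb E\|g\|^2\le\rho^{-1}36^{nm}e^{8nm/\rho}\le e^{13nm/\rho}.$$

Finally, $n\le11\kappa$. ∎

### C. Proofs of Theorems 1 and 2

We use the argument of Zinkevich [18]. Projection onto the unit ball is nonexpansive, so

$$\|w_{t+1}-u_t\|^2\le\|w_t-u_t\|^2-2\eta\langle g_t,u_t-w_t\rangle+\eta^2\|g_t\|^2.$$

Replacing $u_t$ by $u_{t+1}$ changes the left side by at most $4\|u_{t+1}-u_t\|$. Summing over $t$,

$$\sum_t\langle g_t,u_t-w_t\rangle\le\frac{1+4V}{2\eta}+\frac\eta2\sum_t\|g_t\|^2.$$

Given the past, Lemmas 1 and 2 show that the $t$th term on the left has mean at least $\gamma(\mathbf 1[y_t\langle w_t,x_t\rangle\le0]-4^{-m_{y_t}})$. Taking expectations proves Theorem 1.

For Theorem 2, condition on the complete instances and apply Theorem 1 with $V=0$. Since $w_t$ is independent of $(x_t,y_t)$, the output $h$ satisfies

$$\mathbb E\,\mathrm{err}(h)\le\frac{\mathbb EM}T\le\frac{\delta p}4+\frac{\delta p}4+\frac G{\gamma\sqrt T}.$$

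As $\varepsilon_y\le0.1$, we have $m_y\le2\ln(1/\varepsilon_y)$, and so $G_y^2\le\varepsilon_y^{-300\kappa_y/\rho_y}$. The assumption on $T$ then gives $\mathbb E\,\mathrm{err}(h)\le\delta p$. Now apply (2). ∎

### D. Proof of Lemma 3

Let $Y$ be a standard Gaussian vector in $\mathbb R^{D-1}$. For $z\in[256,Z]$, let $\nu_z$ be the law of $(z,\sqrt{z/\lambda}\,Y)$. Fix $\theta$. We will find a measure $\mu_\theta$ of the stated form whose moments agree with those of a mixture of the $\nu_z$. Such a mixture is invariant under orthogonal maps of $v$. Applying these maps to $\mu_\theta$ therefore gives the whole family.

*Step 1: growth of polynomials.* Let $f(z,v)$ be a real polynomial of degree at most $D$, and put

$$A=\max_{256\le z\le Z}\int|f|\,d\nu_z.$$

For complex $\zeta$, write

$$P(\zeta,Y)=f(\zeta^2,\zeta Y/\sqrt\lambda)=\sum_{j=0}^{2D}\zeta^jP_j(Y).$$

Each $P_j$ has degree at most $j$. Norms below are taken over $Y$. By the symmetry of $Y$, we have $\|P(\zeta,\cdot)\|_1\le A$ on the set $E=\{\zeta\in\mathbb R:256\le\zeta^2\le Z\}$.

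Define

$$X(\zeta)=1+\frac{2(256-\zeta^2)}{Z-256},\qquad\Gamma(\zeta)=\ln\big|X+\sqrt{X^2-1}\big|,$$

with the branch for which $\Gamma\ge0$. The function $\Gamma$ is continuous, vanishes on $E$, is harmonic off $E$, and equals $2\ln|\zeta|+O(1)$ at infinity.

Let $Q$ be a complex polynomial of degree at most $2D$ with $|Q|\le A$ on $E$. The maximum principle for $\ln|Q|-D\Gamma$ gives $|Q|\le Ae^{D\Gamma}$ everywhere; this is the Bernstein–Walsh inequality. Apply it to $Q(\zeta)=\mathbb E[s(Y)P(\zeta,Y)]$ for every complex function $s$ with $|s|\le1$. This yields $\|P(\zeta,\cdot)\|_1\le Ae^{D\Gamma(\zeta)}$.

Write $X=\cosh\alpha$ with $\operatorname{Re}\alpha=\Gamma$. Then $|X-1|=2|\sinh(\alpha/2)|^2\ge\Gamma^2/2$. Since $Z\ge512$, it follows that $\Gamma(\zeta)\le3(16+|\zeta|)/\sqrt Z$.

For $r\ge16$, on the circle $|\zeta|=60r$ we thus have $D\Gamma\le\lambda r/500$. Cauchy's formula gives $\|P_j\|_1\le(60r)^{-j}Ae^{\lambda r/500}$. With $\|P_j\|_2\le3^j\|P_j\|_1$, we obtain

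$$\sum_jr^j\|P_j\|_2\le\frac{20}{19}Ae^{\lambda r/500}\qquad(r\ge16).\tag{6}$$

*Step 2: the value at the atom.* Let $f_j$ be the homogeneous part of degree $j$ of $f(0,\cdot)$. The part of degree $j$ of $P_j$ is $\lambda^{-j/2}f_j$. Let $\mathrm{He}_j$ be the monic Hermite polynomial, which has $\|\mathrm{He}_j\|_2=\sqrt{j!}$. Gaussian integration by parts gives

$$\mathbb E\big[P_j(Y)\,\mathrm{He}_j(\langle\theta,Y\rangle)\big]=\mathbb E\,\partial_\theta^jP_j(Y)=j!\,\lambda^{-j/2}f_j(\theta).$$

Using $(\lambda/4)^j/j!\le e^{\lambda/4}$,

$$|f_j(\theta)|\le\frac{\lambda^{j/2}}{\sqrt{j!}}\|P_j\|_2\le e^{\lambda/8}2^j\|P_j\|_2.$$

Sum over $j$ and use (6) with $r=16$. Since $\lambda\ge1/2$,

$$|f(0,\theta)|\le\tfrac{20}{19}\,e^{\lambda/8+16\lambda/500}A\le e^{\lambda/2}A.\tag{7}$$

*Step 3: the integral outside $C_\theta$.* Under $\nu_z$, the event $|\langle\theta,v\rangle|>z/2$ has probability at most $2e^{-\lambda z/8}$. The event $\|v\|>Z$ implies $\|Y\|^2>\lambda Z$. As $D\le\lambda Z/4$, its probability is at most $2^{D/2}e^{-\lambda Z/4}\le e^{-\lambda z/8}$. By Cauchy–Schwarz and (6) with $r=\sqrt z$,

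$$\int_{C_\theta^c}|f|\,d\nu_z\le\sqrt3\,e^{-\lambda z/16}\cdot\frac{20}{19}Ae^{\lambda\sqrt z/500}\le\frac A{10}.\tag{8}$$

The last inequality uses $z\ge256$ and $\lambda\ge1/2$.

*Step 4: separation.* Consider moment vectors up to degree $D$. Those of the mixtures of the $\nu_z$ form a compact convex set. So do those of the probability measures with mass $e^{-\lambda}$ at $(0,\theta)$ and the rest in $C_\theta$.

Suppose the two sets are disjoint. Then some polynomial $f$ of degree at most $D$ satisfies

$$\max_z\int f\,d\nu_z<e^{-\lambda}f(0,\theta)+(1-e^{-\lambda})\min_{C_\theta}f.$$

Subtract a constant from $f$ so that $\min_{C_\theta}f=0$, and define $A$ for this $f$. At a value of $z$ attaining $A$, the polynomial $f$ is negative only outside $C_\theta$. By (8), the left side is therefore at least $0.8A$. By (7), the right side is at most $e^{-\lambda/2}A\le0.78A$. This is a contradiction, so the two sets meet. ∎

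### E. Proof of Lemma 4

*Choice of a matrix.* Let $k=\lceil128D/\varphi\rceil$, and let $H$ be a $D\times k$ matrix with independent $N(0,1/k)$ entries. Let $J\subseteq\{1,\dots,k\}$ contain each index independently with probability $\varphi$. Write $H_J$ for the corresponding columns. Call $J$ *good* if $H_JH_J^\top\succeq(\varphi/8)I$.

By the Chernoff bound, $\ell=|J|\ge\varphi k/2\ge64D$ except with probability $e^{-16D}$. For such a set $J$, apply the singular value bound with $t=3\sqrt\ell/8$. Except with probability $e^{-4.5D}$, it gives $H_JH_J^\top\succeq(\ell/4k)I$, so $J$ is good. Also, $\|H\|\le3$ with probability at least $1/2$. We may therefore fix $H$ with $\|H\|\le3$ and

$$\Pr_J(J\text{ is not good})\le4e^{-4D}.$$

*The encoding.* Draw $s\sim N(0,I_k/(400k))$ conditioned on $\|s\|\le1/8$. The conditioning event fails with probability at most $e^{-k}$. Set

$$\mathrm{Enc}(\xi)=(\xi-Hs,\ s)\in\mathbb R^{D+k},\qquad Ua=(a,\ H^\top a)/4.$$

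Property 1 follows from $\|H\|\le3$ and $\|s\|\le1/8$.

*Indistinguishability.* Let $\mu,\mu'$ be the two distributions. Removing the conditioning on $s$ changes the distance by at most $2e^{-k}$. Reveal the first $D$ coordinates to the observer, and let $J$ be the set of deleted coordinates of $s$. The observation is then a function of $J$, $s_{J^c}$, the deletion pattern of the first block, and $\xi-H_Js_J$.

For good $J$, the vector $H_Js_J$ is Gaussian with covariance at least $\tau^2I$, where $\tau^2=\varphi/(3200k)$. By data processing, it suffices to compare $\mu*N(0,\tau^2I)$ with $\mu'*N(0,\tau^2I)$.

Let $\Delta=\mu-\mu'$ and $R=\varphi/3000$. Since $k\le129D/\varphi$, we have $R^2/\tau^2\le De^{-3}$. The density of $\Delta*N(0,\tau^2I)$ relative to $N(0,\tau^2I)$ has squared $L^2$ norm

$$\iint e^{\langle\xi,\xi'\rangle/\tau^2}\,d\Delta(\xi)\,d\Delta(\xi')\le4\sum_{j>D}\frac{(De^{-3})^j}{j!}\le4\sum_{j>D}e^{-2j}\le e^{-2D}.$$

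Here the terms of degree at most $D$ vanish because the moments agree. The two Gaussian mixtures are thus within total variation distance $e^{-D}/2$. Altogether, the distance is at most $2e^{-k}+4e^{-4D}+e^{-D}/2\le e^{-D}$. ∎

### F. Proof of Lemma 5

Put $\varphi=\varphi_y$ and $Z=\varphi/(2\cdot10^5\gamma)$, and define $D$ as in Lemma 3. For a large enough $K_0$, we have $Z\ge512$, the integer $D$ exceeds any prescribed absolute constant, and $D=\Omega(\lambda\sqrt{\varphi/\gamma})$.

Two random sign vectors in $\mathbb R^{D-1}$, scaled to unit length, have inner product above $1/2$ with probability at most $e^{-(D-1)/8}$. By a union bound, there is a set $\Theta$ of $\lfloor e^{(D-1)/16}\rfloor$ unit vectors whose pairwise inner products are at most $1/2$.

Map a latent point $(z,v)$ to

$$\xi(z,v)=\frac\varphi{6000Z}\,(z-\tfrac34,\ v).$$

The images of all points $(0,\theta)$ and all sets $C_\theta$ lie in the ball of Lemma 4. Let $B_\theta$ be the law of $\mathrm{Enc}(\xi(0,\theta))$.

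Define $\mathcal D_\theta$ as follows. The label is positive with probability $p$. An instance of class $y$ is $\mathrm{Enc}(\xi(z,v))$ with $(z,v)\sim\mu_\theta$. An instance of class $-y$ is drawn from the uniform mixture of the $B_{\theta'}$ with $\theta'\ne\theta$. This gives property 1.

To check separability, consider the latent score $z-\frac34+\langle\theta,v\rangle$. It equals $1/4$ at $(0,\theta)$ and exceeds $1/4$ on $C_\theta$. It is at most $-1/4$ at $(0,\theta')$ for $\theta'\ne\theta$. By Lemma 4, the vector $y\,U(1,\theta)/\sqrt2$ has norm at most 1 and separates $\mathcal D_\theta$ with margin at least

$$\frac1{4\sqrt2}\cdot\frac14\cdot\frac\varphi{6000Z}\ge\gamma.$$

For property 2, affine maps preserve equality of moments. By Lemmas 3 and 4, the observed laws of class $y$ for two indices are within distance $e^{-D}$. The complete laws of class $-y$ are within distance $1/(|\Theta|-1)$, and deletion cannot increase this. For large $D$, both bounds are at most $e^{-D/20}$. ∎

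### G. Proof of Theorem 3

*Part (a).* Let $k=\lfloor\gamma^{-2}\rfloor-1\ge\gamma^{-2}/2$. Take orthonormal vectors $e_0,\dots,e_k$ and independent random signs $s_1,\dots,s_k$. Put mass $5\delta p/k$ on each of $(s_ie_i,+1)$ and $(-s_ie_i,-1)$. Put the remaining positive mass on $e_0$ and the remaining negative mass on $-e_0$. The vector $(e_0+\sum_is_ie_i)/\sqrt{k+1}$ separates this distribution with margin at least $\gamma$.

If $T\le k/(40\delta p)$, each pair $\pm e_i$ is absent from the stream with probability at least $3/4$. In that case each of its two points is misclassified with probability $1/2$. The error mass on the $2k$ points thus has mean at least $15\delta p/4$, and it never exceeds $p$. By (2), $\mathbb E[1-F]\ge5\delta/4$ for some choice of signs.

*Part (b).* Write $p_+=p$ and $p_-=1-p$. Apply Lemma 5 with $e^{-\lambda}=6\delta p/p_y$. This value is at most $0.6$ and at most $12\varepsilon_y$, so

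$$\lambda\ge\max\Big\{\frac12,\ \ln\frac1{12\varepsilon_y}\Big\}\ge\frac16\ln\frac1{\varepsilon_y}.$$

Fix any classifier $h$. Let $r_\theta$ be the probability that $h$ predicts $y$ on $B_\theta$. Let $r$ be the average of all $r_\theta$, and let $r_{-\theta}$ be the average over $\theta'\ne\theta$. Since $p_{-y}\ge p$, the error of $h$ under $\mathcal D_\theta$ is at least

$$\max\{p\,r_{-\theta},\ 6\delta p\,(1-r_\theta)\}.$$

The function $e\mapsto e/(2p+e)$ is increasing and concave, and it vanishes at 0. Let $F_\theta$ denote the F-measure under $\mathcal D_\theta$. Then (2) gives

$$\frac1{|\Theta|}\sum_\theta\big(1-F_\theta(h)\big)\ge\max\Big\{\frac r3,\ (1-r)\frac{6\delta}{2+6\delta}\Big\}\ge\frac{6\delta}{2+24\delta}\ge1.36\,\delta.\tag{9}$$

Now take a learner that succeeds with $T$ observations, and fix $\theta_0\in\Theta$. By Lemma 5, its output under any $\mathcal D_\theta$ is within total variation distance $Te^{-c_0\lambda\kappa_y}$ of its output under $\mathcal D_{\theta_0}$. Averaging (9) over the latter output yields

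$$\delta\ge1.36\,\delta-Te^{-c_0\lambda\kappa_y}.$$

Hence

$$T\ge0.36\,\delta\,\varepsilon_y^{-c_0\kappa_y/6}\ge\varepsilon_y^{\,2-c_0\kappa_y/6}.$$

Take $K_1=\max\{1,K_0,24/c_0\}$ and $c=c_0/12$. ∎

### H. Proofs of Theorems 4 and 5

The upper bound of Theorem 4 follows from Theorem 2.

For the lower bound, $1/(80\gamma^2\delta p)\ge1$. Theorem 3(a) therefore gives both $T^*\ge2$ and $\ln T^*\ge\ln(1/(\gamma^2\delta p))-\ln80$. Together these imply $\ln T^*=\Omega(\ln(1/(\gamma\delta p)))$. This covers the term $\ln(1/\gamma)$ of $\Lambda$, and also the term $\kappa_y\ln(1/\varepsilon_y)$ when $\varphi_y<K_1^2\gamma$. When $\varphi_y\ge K_1^2\gamma$, Theorem 3(b) covers that term. The largest of the three terms is at least $\Lambda/3$, which proves Theorem 4.

For Theorem 5, apply Lemma 5 to the negative class with $e^{-\lambda}=\sqrt p$. Take $\mathcal D=\mathcal D_\theta$ and $\mathcal D'=\mathcal D_{\theta'}$ for distinct $\theta,\theta'$. The separator of $\mathcal D$ has F-measure 1 under $\mathcal D$, and it labels $B_{\theta'}$ positive almost surely. Under $\mathcal D'$ it therefore has $FP\ge(1-p)\sqrt p$, so

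$$F\le\frac{2p}{2p+FP}\le3\sqrt p.$$

By property 2 of Lemma 5, the switch changes the law of the next $T$ observations by at most $Tp^{c_0\sqrt{\varphi_-/\gamma}/2}$ in total variation. ∎
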